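# Sandwich Standard Errors for the Adaptive LASSO and Coverage Conditional on Selection

Claude

*Autonomous unpublished manuscript*

SUMMARY. The sandwich standard error that Lu and Zhang (2006) give for the adaptive LASSO diverges as a selected coefficient approaches zero. We show that this divergence corrects for selection. Center the interval at the maximum likelihood estimate, and use the larger of the usual and the sandwich standard errors. For a nonrandom tuning parameter $\lambda\to\infty$ and known dispersion, the coverage given that the variable was selected is asymptotically at least nominal, uniformly in the coefficients. A similar interval around the refitted estimate covers the coefficient in the selected model, and has oracle length when the signals are strong. The results hold in two settings: canonical generalized linear models of fixed dimension, with bounded covariates and coefficients and $\lambda=o(n)$; and normal linear models of any dimension $p\le n$, with a well-conditioned design whose correlations decay. If the standard error grows like the shrinkage factor to the power $-\gamma$, the guarantee holds in general exactly when $\gamma>1/2$. The formula of Lu and Zhang has $\gamma=1$.

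KEY WORDS: Adaptive LASSO; Conditional coverage; Generalized linear models; Sandwich formula; Selective inference.

## 1. Introduction

Consider independent responses $y_1,\dots,y_n$ from a generalized linear model (GLM) with canonical link, nonrandom covariates $x_i\in\mathbb R^p$ and known dispersion $\phi$. Up to a constant, the log-likelihood is

$$l_n(\beta)=\beta'T-\psi_n(\beta),\qquad T=\sum_i x_iy_i/\phi,\qquad \psi_n(\beta)=\sum_i b(x_i'\beta)/\phi .$$

Let $\tilde\beta$ be the maximum likelihood estimator (MLE). The adaptive LASSO (ALASSO) of Zou (2006) and Lu and Zhang (2006) is

$$\hat\beta=\arg\min_\beta\Big\{-l_n(\beta)+\lambda\sum_{j=1}^p|\beta_j|/|\tilde\beta_j|\Big\},\tag{1}$$

with $\hat\beta_j=0$ if $\tilde\beta_j=0$. In applications, standard errors are reported only for the variables in $\hat S=\{j:\hat\beta_j\ne0\}$. The relevant coverage of a reported interval is therefore conditional on $j\in\hat S$.

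Much is known about inference after selection. Pötscher and Schneider (2010) and Amann and Schneider (2018) showed that uniformly valid confidence sets centered at a consistently tuned ALASSO must be of larger order than Wald sets. For the LASSO with normal errors, exact intervals were derived by Lee et al. (2016), given the selected model, and by Liu, Markovic and Tibshirani (2018), given the selected variable. These use the polyhedral form of the selection event, which the random weights in (1) destroy; Pirenne and Claeskens (2024) gave an approximate method for that case.

Beyond normal errors, Taylor and Tibshirani (2018) extended the polyhedral method to penalized likelihood by a normal approximation. Tibshirani et al. (2018) proved uniform unconditional validity, and Tian and Taylor (2018) handled rare selection events by randomizing the response. Simultaneous intervals (Berk et al., 2013; Bachoc, Preinerstorfer and Steinberger, 2020) and their refinements (McCloskey, 2024; Zrnic and Fithian, 2024) give unconditional guarantees. We know of no earlier interval with uniform conditional coverage after the unrandomized ALASSO in logistic or Poisson regression. The difficulty is that a noise variable is selected with probability exponentially small in $\lambda$, so the central limit theorem says nothing about the conditional law.

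In this paper we start from a detail in Section 4.2 of Lu and Zhang (2006). To account for the randomness of the weights, they add a term involving $1/\beta_j^2$ to the sandwich formula of Fan and Li (2001), and estimate it by $1/\hat\beta_j^2$. For a fixed nonzero coefficient, $1/\tilde\beta_j^2$ would do equally well. Does it matter which estimate is plugged in? We show that this choice decides whether the formula, after recentering, gives valid conditional inference. The resulting intervals are in closed form, and need neither a description of the selection event nor randomization.

Section 2 defines the standard errors and intervals. Section 3 establishes their coverage and length. Section 4 shows that the threshold on the plug-in is sharp, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Sandwich Formula and Confidence Intervals

### 2.1 A Family of Standard Errors

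Write $I_n(\beta)=\nabla^2\psi_n(\beta)/n$, $\hat H=nI_n(\hat\beta)$ and $S=\hat S$. For a fixed real $\gamma$, define a diagonal matrix $A$ indexed by $S$ and a $p\times p$ diagonal matrix $D$ by

$$A_{kk}=\frac1{|\hat\beta_k\tilde\beta_k|},\qquad D_{kk}=A_{kk}\,\Big|\frac{\tilde\beta_k}{\hat\beta_k}\Big|^{\gamma}\qquad(k\in S),$$

with $D_{kk}=0$ for $k\notin S$. The sandwich covariance matrix and standard errors are

$$V=(\hat H_{SS}+\lambda A)^{-1}\big[(\hat H+\lambda D)\hat H^{-1}(\hat H+\lambda D)\big]_{SS}(\hat H_{SS}+\lambda A)^{-1},\qquad s_k=V_{kk}^{1/2}.\tag{2}$$

The choice $\gamma=1$ gives $D_{kk}=1/\hat\beta_k^2$. This is the sandwich built from equation (9) of Lu and Zhang (2006), whose $A$ is infinite off $S$. The choice $\gamma=-1$ plugs in the MLE, and $\gamma=0$ plugs in the geometric mean of the two estimates. Setting $D=0$ gives the formula of Fan and Li (2001) as used by Zou (2006).

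For example, take the normal model with $\phi=1$, $p=1$ and $\sum_ix_i^2=n$. Put $z=\sqrt n\tilde\beta$. The variable is selected when $z^2>\lambda$, and then

$$u:=\hat\beta/\tilde\beta=1-\lambda/z^2,\qquad \sqrt n\,s_1=u+(1-u)u^{-\gamma}.\tag{3}$$

For $\gamma>0$ the standard error diverges as the shrinkage factor $u$ tends to zero. With $D=0$ we have instead $\sqrt ns_1=u$.

### 2.2 Three Intervals

Fix $\alpha\in(0,1)$ and let $q=\Phi^{-1}(1-\alpha/2)$. If the MLE does not exist, put $\hat S=\emptyset$. Let $\tilde s_j^2=[\{nI_n(\tilde\beta)\}^{-1}]_{jj}$. For $j\in\hat S$, our interval for $\beta_j$ is

$$J_1=\tilde\beta_j\pm q\max(\tilde s_j,s_j).$$

One may instead want the coefficient in the selected model, as in Berk et al. (2013) and Lee et al. (2016). Let $\beta^S$ maximize the expected log-likelihood over vectors supported in $S$, so that $\beta^S=\beta$ if $S$ contains the true model. Let $\check\beta$ be the MLE refitted on $\hat S$, and let $\check s_j^2=\{(\hat H_{\hat S\hat S})^{-1}\}_{jj}$. Define

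$$\rho=\max\Big\{1,\ \max_{k\in\hat S}\frac{s_k}{\check s_k}\Big\},\qquad \rho_0=\max_{k\notin\hat S}\Big\{1-\frac{|\tilde\beta_k\,\partial_kl_n(\hat\beta)|}{\lambda}\Big\}^{-\gamma},$$

with $\rho_0=1$ if every variable is selected. The quantity in the last braces is the slack in the optimality condition for an omitted variable, and lies in $[0,1]$. Our intervals for $\beta^{\hat S}_j$ are

$$J_2=\check\beta_j\pm q\rho\,\check s_j,\qquad J_3=\check\beta_j\pm q\max(\rho,\rho_0)\,\check s_j .$$

## 3. Theoretical Properties of the Intervals

Throughout, $\lambda$ is nonrandom and tends to infinity with $n$. We work under either of two conditions.

**Condition G.** The function $b$ is finite on $\mathbb R$ with $\ddot b>0$, as for normal, binomial and Poisson responses. The dimension $p$ is fixed, the $x_i$ are bounded, and the smallest eigenvalue of $n^{-1}\sum_ix_ix_i'$ is bounded away from zero for large $n$. The parameter set $\Theta$ is any fixed closed ball about the origin, and $\lambda/n\to0$.

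**Condition N.** The responses are normal with $\phi=1$, so that $I_n=n^{-1}\sum_ix_ix_i'$. The dimension $p\le n$ may vary arbitrarily with $n$, and $\Theta=\mathbb R^p$. For fixed $\mu,M>0$, the eigenvalues of $I_n$ are at least $\mu$, and

$$\max_j\sum_k(1+|j-k|)\,|(I_n)_{jk}|\le M .$$

Our $\lambda$ is $n\lambda_n$ in Theorem 2 of Lu and Zhang (2006), so Condition G covers their whole tuning range. Neither condition requires sparsity or a lower bound on the nonzero coefficients.

**Theorem 1 (Coverage Given the Selected Variable):** Assume Condition G or N, and let $\gamma>1/2$. Then

(i) $\displaystyle\liminf_{n\to\infty}\ \min_j\inf_{\beta\in\Theta}P_\beta(\beta_j\in J_1\mid j\in\hat S)\ge1-\alpha$;

(ii) $\displaystyle\liminf_{n\to\infty}\ \min_j\inf_{\beta\in\Theta}P_\beta(\beta_j^{\hat S}\in J_2\mid j\in\hat S)\ge1-\alpha$.

**Theorem 2 (Coverage Given the Selected Model):** Assume Condition G or N, let $\gamma>1/2$, and fix any $\kappa>0$. Then

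$$\liminf_{n\to\infty}\ \inf P_\beta(\beta^S_j\in J_3\mid\hat S=S)\ge1-\alpha,$$

where the infimum is over all $\beta\in\Theta$, $S$ and $j\in S$ with $P_\beta(\hat S=S)\ge e^{-\kappa\lambda}$. Under Condition N with $\gamma\ge1$, it is enough that $P_\beta(\hat S=S)>0$.

**Theorem 3 (Oracle Length):** Let $\beta$ have nonempty support $S_0$. Assume either Condition G with $\beta$ fixed, or Condition N with $\log p=o(\lambda)$ and $\min_{k\in S_0}n\beta_k^2/\lambda\to\infty$. Then $P_\beta(\hat S=S_0)\to1$, and $\rho$ and $\rho_0$ tend to 1 in probability.

In the setting of Theorem 3, therefore, $J_2$ and $J_3$ are asymptotically the Wald intervals of a statistician who knows the true model.

The idea of the proof is as follows. If selection is nearly certain, conditioning changes nothing. Otherwise, given selection, the data lie near the edge of the selection event. When the MLE is $r$ standard errors from the truth, $\hat\beta_j$ is only $O_p(1/r)$ standard errors from zero (Lemma 4). Formula (2) then inflates the standard error by a factor of order at least $(r\sqrt\lambda)^\gamma$. Since $r=O_p(\sqrt\lambda)$, this factor dominates $r$ when $\gamma>1/2$.

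For $J_2$, several models may compete. A borderline variable inflates the interval whenever it is selected, so only the smallest competing model can cause an error. This is why no multiplicity constant is needed.

## 4. Sharpness

The next result shows that the threshold $1/2$, the recentering and the extra factor in Theorem 2 are all needed.

**Theorem 4 (Failure of the Alternatives):**

(i) Assume Condition G or N. If $\gamma\le0$, or if $D$ is replaced by zero, then $P_\beta(\beta_j\in J_1\mid j\in\hat S)\to0$ whenever $\beta_j=0$.

(ii) In the one-covariate model of (3), where $J_1=J_2=J_3$, the conditional coverage at $\beta=0$ tends to $0$ if $\gamma<1/2$. If $\gamma=1/2$, it tends to $1-e^{-q^2/2}<1-\alpha$.

(iii) In the same model, for any $\gamma$, move the center of $J_1$ to $\hat\beta$. The conditional coverage at $\beta=2\sqrt{\lambda/n}$ then tends to $0$.

(iv) In the normal model with $\phi=1$ and two standardized covariates of correlation $1/2$, there are $\kappa>0$ and a sequence of parameters with $P_\beta(\hat S=\{1\})\ge e^{-\kappa\lambda}$ such that, for any $\gamma$, $P_\beta(\beta_1^{\{1\}}\in J_2\mid\hat S=\{1\})\to0$.

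For $\alpha=0.05$, the limit at $\gamma=1/2$ is about $0.85$. Part (iii) is an instance of the shrinkage bias studied by Pötscher and Schneider (2010).

## 5. Discussion

Plugging the ALASSO estimate into the sandwich formula makes it sensitive to the distance from the selection boundary. Under Condition G or N, this is enough for uniform conditional coverage. Exact conditional intervals are also known to lengthen near that boundary (Kivaranovic and Leeb, 2021).

The guarantees are asymptotic in $\lambda$, and the intervals are conservative for borderline variables. In (3) with $\beta=\sqrt{\lambda/n}$, their length exceeds that of the Wald interval by a factor of order $\lambda^{\gamma/2}$. The expected length in (3) is finite exactly when $\gamma<1$, which favors a choice in $(1/2,1)$.

The theorems do not extend to tuning by BIC. With one covariate, minimizing BIC over $\lambda\ge0$ returns the MLE when $z^2>\log n$ and zero otherwise. No inflation occurs, and the conditional coverage at $\beta=0$ is eventually zero.

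Finally, our results concern the formula as printed by Lu and Zhang (2006). In their Table 7, the standard errors of heavily shrunken coefficients are close to those of the MLE, as (3) would give for $\gamma=0$.

## Appendix A: *Preliminary Lemmas*

We take $n$ large throughout. Positive constants $c,C$ may change from line to line, and in this appendix do not depend on $n$, $\beta$, $j$ or $S$. Norms are Euclidean or operator norms. Put

$$z=\sqrt n\tilde\beta,\quad h=\sqrt n\hat\beta,\quad\theta=\sqrt n\beta,\quad g(x)=\nabla\psi_n(x/\sqrt n)/\sqrt n,$$

$$U=(T-E_\beta T)/\sqrt n=g(z)-g(\theta),\qquad v=\nabla l_n(\hat\beta)/\sqrt n=g(z)-g(h).$$

The Jacobian of $g$ at $x$ is $I_n(x/\sqrt n)$. Both $h$ and $v$ are functions of $z$, and the optimality conditions for (1) are

$$|z_kv_k|\le\lambda,\qquad |z_k|v_k=\lambda\,\mathrm{sign}(h_k)\ \text{ if }h_k\ne0.\tag{A.1}$$

*Facts under Condition G.* Let $\mathcal Z=\{z:\mathrm{dist}(z/\sqrt n,\Theta)\le1\}$. On every fixed ball, $I_n(\cdot)$ is $C$-Lipschitz and has eigenvalues in $[c,C]$. By convexity, for $\beta_*$ in a fixed ball and all $a$,

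$$\psi_n(\beta_*+a)-\psi_n(\beta_*)-a'\nabla\psi_n(\beta_*)\ge cn\min(\|a\|^2,1).\tag{A.2}$$

Hence, if $\|T-\nabla\psi_n(\beta_*)\|<cn$, the MLE exists and

$$\|\tilde\beta-\beta_*\|\le C\|T-\nabla\psi_n(\beta_*)\|/n.\tag{A.3}$$

Also $E_\beta e^{a'U}\le e^{C\|a\|^2}$ for $\|a\|\le\sqrt n$. Set $\|z-\theta\|=\infty$ when the MLE does not exist. Chernoff's bound and (A.3) give, for $\beta$ in any fixed ball,

$$P_\beta(\|z-\theta\|>t)\le Ce^{-ct^2}\qquad(0\le t\le c\sqrt n).\tag{A.4}$$

*Facts under Condition N.* Let $\mathcal Z=\mathbb R^p$. The eigenvalues of $I_n$ lie in $[\mu,M]$. We use the conjugation device of Combes and Thomas (1973). Given $j$, let $W$ be diagonal with entries $w_k=(1+\eta|k-j|)^{-1}$, where $\eta=\mu/(2M)$. Then $\sum_kw_k^2\le C$ and $|w_k/w_l-1|\le\eta|k-l|$. All absolute row and column sums of $WI_nW^{-1}-I_n$ are therefore at most $\mu/2$, and

$$x'WI_nW^{-1}x=x'W^{-1}I_nWx\ge\mu\|x\|^2/2.\tag{A.5}$$

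We also use the Gaussian isoperimetric inequality (Borell, 1975). If $\xi$ is standard normal in any dimension, $P(\xi\in F)=\Phi(x)$, and $F^\delta$ is the closed $\delta$-neighborhood of $F$, then

$$P(\xi\in F^\delta)\ge\Phi(x+\delta).\tag{A.6}$$

In particular, Lipschitz functions of $\xi$ have dimension-free Gaussian tails about their means.

**Lemma 1:** The following hold for $z\in\mathcal Z$ and every $k$.

(a) $|h_k-z_k|+|v_k|\le C_0\sqrt\lambda$ for a constant $C_0$. If $h_k\ne0$, then $|z_k|\ge\sqrt\lambda/C_0$.

(b) The functions $|h_k|$ and $d_k=\sqrt\lambda-|z_kv_k|/\sqrt\lambda$ are $C$-Lipschitz in $z$.

(c) If $\gamma>0$ and $0<|h_k|\le\sqrt\lambda/C_0$, then $\sqrt n\,s_k\ge c(\sqrt\lambda/|h_k|)^\gamma$.

*Proof.* (a) Under Condition G, comparing the objective (1) at $\hat\beta$ and $\tilde\beta$ gives $l_n(\tilde\beta)-l_n(\hat\beta)\le p\lambda=o(n)$. By (A.2), $\|h-z\|\le C\sqrt\lambda$, and so $\|v\|\le C\sqrt\lambda$.

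Under Condition N, $v=I_n(z-h)$. By (A.1), $(z_k-h_k)v_k\le\lambda$ for all $k$, as observed by Amann and Schneider (2018, Lemma 1). Taking $x=W(z-h)$ in (A.5) gives

$$\mu(z_j-h_j)^2/2\le\sum_kw_k^2(z_k-h_k)v_k\le C\lambda .$$

Here $j$ is arbitrary, and $|v_k|\le M\max_j|z_j-h_j|$. Under either condition, the second assertion follows from (A.1).

(b) Let $\omega_k=\min(\lambda/|z_k|,C_0\sqrt\lambda)$, which is $C_0^2$-Lipschitz in $z_k$. By (a) and (A.1), $|v_k|\le\omega_k$ and $v_kh_k=\omega_k|h_k|$. For two points $z,z^*\in\mathcal Z$, it follows that

$$(v-v^*)'(h-h^*)\ge\sum_k(\omega_k-\omega_k^*)(|h_k|-|h_k^*|)\ge-C_0^2\|z-z^*\|\,\|h-h^*\|.$$

By the definition of $v$, the left side is at most $C\|z-z^*\|\,\|h-h^*\|-c\|h-h^*\|^2$. Thus $h$ is $C$-Lipschitz, and so is $v$. On the slab $|z_k|\le2C_0\sqrt\lambda$, both $z_k$ and $v_k$ are $O(\sqrt\lambda)$, so $d_k$ is $C$-Lipschitz there. When $|z_k|>C_0\sqrt\lambda$ we have $h_k\ne0$ and $d_k=0$. Since $\mathcal Z$ is convex, (b) follows.

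(c) Put $R=(\hat H_{SS}+\lambda A)^{-1}$ and $B=R(\hat H+\lambda D)_{S\cdot}$, so that $V=B\hat H^{-1}B'$. We have $B_{kk}=1+\lambda(D_{kk}-A_{kk})R_{kk}$. The Cauchy-Schwarz inequality gives $V_{kk}\ge B_{kk}^2/\hat H_{kk}$ and $R_{kk}\ge(\hat H_{kk}+\lambda A_{kk})^{-1}$. By (a), $|h_k|\le|z_k|$, so $D_{kk}\ge A_{kk}$ and

$$s_k\ge\hat H_{kk}^{-1/2}\,\frac{\hat H_{kk}+\lambda D_{kk}}{\hat H_{kk}+\lambda A_{kk}} .$$

Now $\hat H_{kk}\le Cn$. Also $\lambda A_{kk}=n\lambda/|h_kz_k|\ge cn$, because $|z_k|\le C\sqrt\lambda$. Hence $\sqrt ns_k\ge c|z_k/h_k|^\gamma$, and (a) finishes the proof. ∎

By Lemma 1(a), $\hat H/n$ has eigenvalues in $[c,C]$ on $\mathcal Z$. So $\sqrt n\tilde s_k$ and $\sqrt n\check s_k$ lie in $[c,C]$ there.

Now let $m\ge0$ be any $C$-Lipschitz function on $\mathcal Z$. Define its center $\bar m$ and a noise level $r$ by

$$\begin{aligned}&\bar m=m(\theta),&&r=1+\|z-\theta\|&&\text{under Condition G},\\&\bar m=E_\beta m(z),&&r=1+\|WU\|+|m(z)-\bar m|&&\text{under Condition N}.\end{aligned}$$

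In both cases $r$ is $C$-Lipschitz in $z$ and $|m-\bar m|\le Cr$. Under Condition N, $E\|WU\|^2\le M\sum_kw_k^2$, so $Er\le C$. By (A.4) or (A.6),

$$P_\beta(r>t)\le Ce^{-ct^2},\tag{A.7}$$

where $t\le c\sqrt n$ is required under Condition G.

**Lemma 2:** Let $j\in S=\hat S$. Under Condition G, suppose that $r\le C_1\sqrt\lambda$ for a fixed $C_1$. Then, uniformly,

$$\sqrt n(\check\beta-\beta^S)_S=\{I_n(\beta)_{SS}+o(1)\}^{-1}U_S,\qquad\hat H/n=I_n(\beta)+o(1).$$

Under Condition N the same equations hold with no remainders. In both cases,

$$|z_j-\theta_j|+\sqrt n\,|\check\beta_j-\beta_j^S|\le Cr.\tag{A.8}$$

*Proof.* The score equations give $U_S=\{g(\sqrt n\check\beta)-g(\sqrt n\beta^S)\}_S$.

Under Condition G, $\hat\beta$ is supported in $S$ and lies within $O(\sqrt{\lambda/n})$ of both $\tilde\beta$ and $\beta$. Restricting to $S$ thus lowers the maxima of the log-likelihood and of its expectation by $O(\lambda)$. By (A.2), $\check\beta$ and $\beta^S$ are within $O(\sqrt{\lambda/n})$ of $\beta$. Integrating the Jacobian of $g$ proves the expansion, and (A.8) follows from $\|U\|\le Cr$.

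Under Condition N, $g$ is linear. Thus $\sqrt n(\check\beta_j-\beta^S_j)=a'U$, where $a$ is column $j$ of $\{(I_n)_{SS}\}^{-1}$, padded with zeros. For $x=W^{-1}a$, (A.5) gives $\mu\|x\|^2/2\le a'W^{-2}I_na=a_j\le\|x\|$. Hence

$$\|W^{-1}a\|\le2/\mu,\tag{A.9}$$

and $|a'U|\le(2/\mu)\|WU\|$. The same argument with the full model bounds $|z_j-\theta_j|$. ∎

The next lemma uses Fourier smoothing, as in Stone (1965). Its radius is large enough that lattice responses need no separate treatment.

**Lemma 3:** Under Condition G there is a constant $L$ such that, whenever $\mathrm{dist}(\beta_*,\Theta)\le1$ and $\|\tau-E_{\beta_*}T\|\le\sqrt n$,

$$cn^{-p/2}\le P_{\beta_*}(\|T-\tau\|\le L)\le Cn^{-p/2}.$$

*Proof.* The summands of $T$ have uniformly bounded third moments. For some $\epsilon>0$ and $\|\zeta\|\le\epsilon$, the characteristic function of $T-E_{\beta_*}T$ is therefore

$$\exp\{-n\zeta'I_n(\beta_*)\zeta/2+O(n\|\zeta\|^3)\},\tag{A.10}$$

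and has modulus at most $e^{-cn\|\zeta\|^2}$. Let $f$ be a Schwartz function whose Fourier transform is supported in $\|\zeta\|\le\epsilon$. Fourier inversion, rescaling by $\sqrt n$ and dominated convergence give, uniformly,

$$n^{p/2}E_{\beta_*}f(T-\tau)=\varphi\{(\tau-E_{\beta_*}T)/\sqrt n\}\int f+o(1),$$

where $\varphi$ is the $N\{0,I_n(\beta_*)\}$ density. The value of $\varphi$ here lies in $[c,C]$.

Let $\chi$ be the characteristic function of an even smooth density supported in the ball of radius $\epsilon/2$. Then $\chi$ is real, $|\chi|\le1$ and $\chi(0)=1$. The function $(1-\|x\|^2/L^2)\chi(x)^2$ is at most $1\{\|x\|\le L\}$, and has positive integral for large $L$. For large $L'\ge1$, the function $2\chi(x/L')^2$ is at least this indicator. Applying the last display to both functions proves the lemma. ∎

**Lemma 4 (Boundary Layer):** Let $\mathcal E$ be any event containing $\{z\in\mathcal Z,\ m(z)>0\}$. Let $r_n=o(\sqrt n)$ under Condition G, and let $r_n\le\infty$ be arbitrary under Condition N. For all $K$ above a constant,

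$$P_\beta\{r\le r_n,\ r\min(1,m)>K\}\le Ce^{-cK}P_\beta(\mathcal E).$$

*Proof.* The event on the left is covered by the sets

$$F_t=\{z:\ t<r\le2t,\ m>K/(2t)\},\qquad t=K,2K,4K,\dots,\quad t\le r_n .$$

Let $\delta=c_1K/t$, with $c_1\le1$ a small constant. Since $m$ and $r$ are Lipschitz, $F_t^\delta$ is contained in $\{z\in\mathcal Z:\ m>0,\ t/2<r<3t\}$. These neighborhoods lie in $\mathcal E$, and no point belongs to more than three of them. Since $\delta t=c_1K$, it suffices to show that

$$P_\beta(z\in F_t)\le Ce^{-c\delta t}P_\beta(z\in F_t^\delta).\tag{A.11}$$

Under Condition N, write $P_\beta(z\in F_t)=\Phi(x)$, which we may assume positive. By (A.7), $x\le-ct$ when $K$ is large. Since $z=\theta+I_n^{-1/2}\xi$, (A.6) gives $P_\beta(z\in F_t^\delta)\ge\Phi(x+\sqrt\mu\,\delta)$. Now (A.11) follows from $(\log\Phi)'(y)\ge-y$.

Under Condition G, split $F_t$ into $2p$ parts so that on each part $e'(z-\theta)\ge ct$ for one signed coordinate vector $e$. Fix a part, and let $\mathcal F$ be the corresponding set of values of $T$. By (A.3), there is a constant $c_2\le1$ such that $\mathrm{dist}(T,\mathcal F)\le c_2\delta\sqrt n$ implies $z\in F_t^\delta$. Put $\Delta=c_2\delta\sqrt n/2$. Since $t=o(\sqrt n)$, we have $2L\le\Delta\le\sqrt n/2$.

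Let $\tau$ be within distance $L$ of some $\tau_0\in\mathcal F$, and let $\beta_*$ be the MLE at $T=\tau_0$. Then $E_{\beta_*}T=\tau_0$ and $\|\beta_*-\beta\|\le1$. By Lemma 3, the balls of radius $L$ about $\tau$ and $\tau-\Delta e$ have comparable probabilities under $\beta_*$. The ratio $dP_\beta/dP_{\beta_*}$ is proportional to $\exp\{-(\beta_*-\beta)'T\}$, and $\Delta e'(\beta_*-\beta)\ge c\delta t$. Therefore

$$P_\beta(\|T-\tau\|\le L)\le Ce^{-c\delta t}P_\beta(\|T-\tau+\Delta e\|\le L).$$

Integrate over all such $\tau$ and divide by the volume of a ball of radius $L$. By Fubini's theorem,

$$P_\beta(T\in\mathcal F)\le Ce^{-c\delta t}P_\beta\{\mathrm{dist}(T,\mathcal F)\le\Delta+2L\}\le Ce^{-c\delta t}P_\beta(z\in F_t^\delta).$$

Summing over the $2p$ parts proves (A.11). ∎

## Appendix B: *Proofs of Theorems 1-4*

### Proof of Theorems 1 and 2

Take arbitrary sequences of $\beta$, $j$ and $S$ allowed by the theorems. For Theorem 1, let $\mathcal E=\{j\in\hat S\}$ and $m=|h_j|$. For Theorem 2, let

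$$\mathcal E=\{\hat S=S\},\qquad m=\min\Big\{\min_{k\in S}|h_k|,\ \min_{k\notin S}d_k\Big\}.$$

By Lemma 1(b), $m$ is $C$-Lipschitz. By (A.1), $m>0$ implies $\mathcal E$.

Let $\ell$ be $\sqrt n$ times the half-length of the interval in question. Lemma 1(c) and the identity $\rho_0=\max_{k\notin\hat S}(\sqrt\lambda/d_k)^\gamma$ show that, on $\mathcal E\cap\{z\in\mathcal Z\}$,

$$\ell\ge c(\sqrt\lambda/m)^\gamma\qquad\text{whenever }m\le\sqrt\lambda/C_0.\tag{B.1}$$

We next show that, uniformly in $\beta$ and $j$,

$$P_\beta(j\in\hat S)\ge e^{-C\lambda}.\tag{B.2}$$

Obtain $\beta_*$ by moving $\beta_j$ a distance $2C_0\sqrt{\lambda/n}$ away from zero. By Lemma 1(a), $P_{\beta_*}(j\in\hat S)\to1$. Moreover,

$$E_\beta(dP_{\beta_*}/dP_\beta)^2=\exp\{\psi_n(2\beta_*-\beta)-2\psi_n(\beta_*)+\psi_n(\beta)\}\le e^{C\lambda}.$$

The Cauchy-Schwarz inequality now gives (B.2).

By (A.7), together with (B.2) or the assumption of Theorem 2, we can choose $r_n=C_1\sqrt\lambda$ with $P_\beta(r>r_n\mid\mathcal E)\to0$. For the last assertion of Theorem 2, take $r_n=\infty$ instead. Passing to subsequences, we may assume that $\bar m$ is bounded or that $\bar m\to\infty$.

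*Case 1: $\bar m$ is bounded.* Fix a large $K$. By Lemma 4, with conditional probability at least $1-Ce^{-cK}-o(1)$ we have $r\le r_n$ and $r\min(1,m)\le K$. On this event, either $m\le1$ and $rm\le K$, or $r\le K$ and $m\le\bar m+CK$. So $rm\le K'$ for some $K'$ not depending on $n$. Since $r\ge1$, (B.1) applies and gives

$$\ell/r\ge c(K')^{-\gamma}\lambda^{\gamma/2}r^{\gamma-1}.$$

If $\gamma\ge1$, this is at least a constant times $\lambda^{\gamma/2}$. If $1/2<\gamma<1$, it is at least a constant times $\lambda^{\gamma-1/2}$, since $r\le C_1\sqrt\lambda$. In both cases it tends to infinity, so by (A.8) the interval covers its target. Letting $K\to\infty$ shows that the conditional coverage tends to 1.

*Case 2: $\bar m\to\infty$.* Since $m-\bar m=O_p(1)$, we have $P_\beta(\mathcal E)\to1$. It suffices to bound the probability that $\mathcal E$ occurs and the interval misses.

The vector $I_n(\beta)^{-1/2}U$ is standard normal under Condition N, and asymptotically so under Condition G by (A.10). The interval $J_1$ contains the Wald interval of the full model, whose error probability tends to $\alpha$. On $\mathcal E$, the interval $J_3$ contains $\check\beta_j\pm q\check s_j$ for the nonrandom model $S$. By Lemma 2, its error probability is at most $\alpha+o(1)$.

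It remains to treat $J_2$. We compare $\hat S$ with a nonrandom model, as Zhao, Witten and Shojaie (2021) do for the LASSO. Fix an integer $k_0$, with $k_0=p$ under Condition G, and let $\mathcal W=\{k:|k-j|\le k_0\}$. Along a further subsequence, for each offset $k-j$ in this window, the center of $|h_k|$ either tends to infinity or stays bounded. Let $S_1$ consist of the indices of the first kind. Then $j\in S_1$ and $P_\beta(S_1\subseteq\hat S)\to1$.

For $k\in\mathcal W\setminus S_1$ we have $|h_k|=O_p(1)$. If such a $k$ is selected, then $\ell\ge c\sqrt ns_k$, which diverges in probability by Lemma 1(c). The error (A.8) remains $O_p(1)$. Hence

$$P_\beta(j\in\hat S,\ \beta_j^{\hat S}\notin J_2,\ \hat S\cap\mathcal W\ne S_1)\to0 .$$

Under Condition G, the remaining event is $\hat S=S_1$. Since $\rho\ge1$, Lemma 2 bounds the probability of an error on it by $\alpha+o(1)$.

Under Condition N, write $I_1=(I_n)_{S_1S_1}$ and $U_k^\perp=U_k-(I_n)_{kS_1}I_1^{-1}U_{S_1}$. Each $U_k^\perp$ has mean zero and variance at most $M$. On $\hat S\cap\mathcal W=S_1$, with $a$ as in Lemma 2, block elimination gives

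$$a'U=(I_1^{-1}U_{S_1})_j+\sum_{k\notin\mathcal W}a_kU_k^\perp .$$

The first term is a centered normal variable with variance $(I_1^{-1})_{jj}$, and $1/M\le(I_1^{-1})_{jj}\le n\check s_j^2$. By (A.9), the square of the second term is at most $(2/\mu)^2\sum_{k\notin\mathcal W}w_k^2(U_k^\perp)^2$, whose mean is at most $C/k_0$. For any $\epsilon\in(0,q)$, the limiting error probability is therefore at most

$$2\Phi(\epsilon-q)+C/(k_0\epsilon^2).$$

Letting $k_0\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

### Proof of Theorem 3

Under either assumption, $\max_k|z_k-\theta_k|=o_p(\sqrt\lambda)$ and $\min_{k\in S_0}|\theta_k|/\sqrt\lambda\to\infty$. Lemma 1(a) shows that $P_\beta(\hat S=S_0)\to1$. It also shows that $h_k/z_k\to1$ in probability, uniformly over $k\in S_0$.

Hence $\|\lambda A/n\|$ and $\|\lambda D/n\|$ are $o_p(1)$. By (2), $n\|V-(\hat H_{SS})^{-1}\|=o_p(1)$, and so $\rho\to1$ in probability. Finally, $\max_{k\notin S_0}|z_kv_k|=o_p(\lambda)$ by Lemma 1(a), and so $\rho_0\to1$ in probability. ∎

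### Proof of Theorem 4

(i) Let $z\in\mathcal Z$. By Lemma 1(a), $|h_k/z_k|\le C$ for $k\in\hat S$, so $D_{kk}\le CA_{kk}$. With $R$ and $B$ as in the proof of Lemma 1(c), the matrices $R\hat H_{S\cdot}$ and $\lambda RA=\mathrm{Id}-R\hat H_{SS}$ have bounded norms. Hence $\|B\|\le C$ and $\sqrt n\max(\tilde s_j,s_j)\le C$.

Selection of $j$ forces $|z_j|\ge\sqrt\lambda/C_0$, so $J_1$ excludes zero for large $n$. Under Condition G, $P_\beta(z\notin\mathcal Z\mid j\in\hat S)\to0$ by (A.4) and (B.2).

(ii) By (i) we may take $\gamma>0$. Given $z^2>\lambda$, the excess $z^2-\lambda$ has density proportional to $(1+y/\lambda)^{-1/2}e^{-y/2}$. It therefore converges in distribution to $Y\sim\chi^2_2$. By (3),

$$\lambda^{1/2-\gamma}\sqrt n\,s_1/|z|\to Y^{-\gamma}$$

in distribution. For large $n$, the interval covers zero exactly when $q\sqrt ns_1\ge|z|$. The coverage tends to 0 if $\gamma<1/2$. If $\gamma=1/2$, it tends to $P(\chi_2^2\le q^2)=1-e^{-q^2/2}$, which is less than $P(\chi_1^2\le q^2)=1-\alpha$.

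(iii) Here $z/\sqrt\lambda\to2$ in probability, so the variable is selected with probability tending to 1. Also $u\to3/4$, so $\sqrt ns_1=O_p(1)$. But $h-\theta=-\{1/2+o_p(1)\}\sqrt\lambda$.

(iv) Put $x=z/\sqrt\lambda$. By (A.1), the set of $x$ for which $\hat S=\{1\}$ does not depend on $\lambda$. Near $x^*=(2,1)'$ it is $\{G(x)\le1\}$, where

$$G(x)=x_2\Big(\frac34x_2+\frac1{2x_1}\Big),$$

and on it $h_1/\sqrt\lambda=x_1+x_2/2-1/x_1$. We have $G(x^*)=1$ and $\nabla G(x^*)=(-1/8,\,7/4)'$.

Take $\theta/\sqrt\lambda=x^*+\epsilon I_n^{-1}\nabla G(x^*)$ for a small fixed $\epsilon>0$. The boundary is smooth at $x^*$, so $x^*$ is the unique point in the closure of the set that minimizes

$$Q(x)=(x-\theta/\sqrt\lambda)'I_n(x-\theta/\sqrt\lambda).$$

It is also a limit of interior points. Since $x$ has density proportional to $e^{-\lambda Q(x)/2}$, the event has probability at least $e^{-\kappa\lambda}$ for some $\kappa$, and given the event, $x\to x^*$ in probability.

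Conditionally, $h_1/\sqrt\lambda$ and $z_1/\sqrt\lambda$ both tend to 2, so $\rho=O_p(1)$. But

$$\sqrt n(\check\beta_1-\beta_1^{\{1\}})=\{I_n(z-\theta)\}_1=\{\epsilon/8+o_p(1)\}\sqrt\lambda,$$

so the conditional coverage tends to zero. ∎
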